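\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\lev}{lev}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf\Large Approximate Decomposition of Trees via Correlation:\\ A Dichotomy for Minor-Closed Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the tree partition problem, a tree is split into connected clusters, and selected pairs of nodes incur a positive or negative cost when they share a cluster. The problem is easy for paths and hard for stars. We show that stars are the only obstruction to approximation schemes in minor-closed classes of instances. If such a class contains all stars with all pairs selected, then minimizing disagreement and maximizing agreement are both \textsc{apx}-hard. On every other such class, agreement has a polynomial time approximation scheme and disagreement has a quasi-polynomial time approximation scheme. The costs are arbitrary, and the tree and its selected pairs may form arbitrarily large cliques. The quasi-polynomial scheme extends to multilinear polynomials of any degree whose incidence graph excludes a fixed induced minor.
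\end{abstract}

\section{Introduction}

We ask which instances of the \emph{tree partition problem} of Lange and Andres \cite{LA} can be solved to any desired precision. In order to speak about the structure of an instance, we make explicit which pairs of nodes may carry a cost.

\begin{defn}
A \emph{lifted tree} $(T,F)$ consists of a tree $T=(V,E)$ and a set $F$ with $E\subseteq F\subseteq\binom V2$. Let $P_{uv}$ be the edge set of the path from $u$ to $v$ in $T$. For costs $c\colon F\to\mathbb Q$, the tree partition problem is
\begin{align}
\min_{y\in\{0,1\}^E}\ \sum_{uv\in F}c_{uv}\prod_{e\in P_{uv}}y_e. \label{eq:tpp}
\end{align}
The \emph{disagreement} $\dis(y)$ is the sum of $|c_{uv}|$ over the pairs of negative cost that $y$ separates and the pairs of positive cost that $y$ keeps together. The \emph{agreement} is $\|c\|_1-\dis(y)$.
\end{defn}

These are the two usual objectives of correlation clustering. Minimizing the first and maximizing the second are both equivalent to \eqref{eq:tpp} at optimality.

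Two extreme cases are understood. For paths, the problem is solvable in polynomial time \cite{Ker}. For stars, it is unconstrained binary quadratic programming. Lange and Andres note that substructures resembling the quadratic case occur throughout any tree \cite[Section 4.4]{LA}. This raises the question whether these substructures account for the difficulty of the problem, or whether long, overlapping monomials are a separate source of hardness. The following notion makes the question precise.

\begin{defn}
A \emph{minor} of a lifted tree is obtained by any sequence of these operations:
\begin{itemize}
\item[(M1)] delete a pair from $F\setminus E$;
\item[(M2)] contract an edge of $T$;
\item[(M3)] identify two leaves that have the same neighbor and form a pair in $F$.
\end{itemize}
Pairs follow their ends, and loops and duplicates are dropped. A \emph{complete star} is a lifted tree in which $T$ is a star and $F=\binom V2$.
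\end{defn}

In terms of \eqref{eq:tpp}, the operations set $c_{uv}=0$, $y_e=1$ and $y_e=y_f$, respectively.

\subsection{Contribution}

Our main result answers the question for approximation.

\begin{thm}\label{thm:main}
Let $\mathcal C$ be a minor-closed class of lifted trees, and consider the tree partition problem on $\mathcal C$ with arbitrary rational costs.
\begin{itemize}
\item[(a)] If $\mathcal C$ contains all complete stars, then minimizing disagreement and maximizing agreement are \textsc{apx}-hard.
\item[(b)] Otherwise, for every fixed $\eps>0$, agreement can be approximated within a factor $1-\eps$ in polynomial time, and disagreement within a factor $1+\eps$ in quasi-polynomial time.
\end{itemize}
\end{thm}

In Section~\ref{sec:repr}, we express the exclusion of a star in terms of ordinary graphs and prove the hardness. Case (b) contains \textsc{np}-hard problems. One example is the clustering of a hierarchy of regions of a planar image, with arbitrary costs between regions that are nested or touch.

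In Section~\ref{sec:approx}, we give the two schemes, both deterministic. The scheme for disagreement works for every multilinear polynomial whose incidence graph excludes a fixed induced minor (Theorem~\ref{thm:dis}). It also applies to weighted multicut in trees with an excluded complete star, and to red-blue set cover with pseudo-disks. The scheme for agreement (Theorem~\ref{thm:agr}) uses the tree itself. It learns, from a sequence of valid linear inequalities, how to replace the tree by pieces of bounded depth.

\subsection{Notation}

We put $n=|V|$. A \emph{subtree} is a nonempty connected set of nodes. In a rooted tree, $T_v$ consists of $v$ and its descendants, and a \emph{rooted subtree} is a subtree that contains the root. For a vertex set $A$ of a graph, $N(A)$ and $N[A]$ are its open and closed neighborhoods. Two sets \emph{touch} if one meets the closed neighborhood of the other. An \emph{induced minor} arises by deleting vertices and contracting edges. The graph $K_h^{(i)}$ is $K_h$ with every edge subdivided $i$ times. Weights extend to sets by summation. Throughout, $h\ge3$ and $0<\eps\le1$.

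\section{Related Work}

\subsection{Lifted Multicuts and Multicuts in Trees}
The polytope of \eqref{eq:tpp} is studied in \cite{LA} and, for general $F$, by Andres et al.\ \cite{ADIL}. The latter also show that the lifted multicut problem is \textsc{apx}-hard in general. For the classical multicut problem in trees, Garg, Vazirani and Yannakakis \cite{GVY} give a $2$-approximation and show that stars encode vertex cover. Our hardness proof is their reduction. Correlation clustering without lifted pairs has an approximation scheme on planar graphs \cite{KMZ}. We are not aware of an earlier classification of lifted trees by approximability.

\subsection{Pseudo-Boolean Optimization}
Multilinear polynomials can be minimized exactly in polynomial time if their hypergraph is $\beta$-acyclic \cite{DD} or their incidence graph has bounded treewidth \cite{CDD}. See \cite{DK} for extensions and for lower bounds in the case of bounded degree. Baker's technique \cite{Bak}, its extension to excluded minors \cite{DHK} and treewidth-pliability \cite{RWZ} give approximation schemes for maximum constraint satisfaction with bounded arity. They cover agreement in Theorem~\ref{thm:main}(b) when $T$ is a star. For general trees, the arity is unbounded and the incidence graph need not exclude any minor.

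\subsection{Separators and Covering}
Quasi-polynomial schemes that recurse on guessed separators go back to Adamaszek and Wiese \cite{AW}. Mustafa, Raman and Ray \cite{MRR} obtain one for weighted set cover with pseudo-disks by geometric arguments. Bonnet and Chang \cite{BC} obtain one for maximum weight independent set in graphs with an excluded induced minor. These two results are the closest to Theorem~\ref{thm:dis}. In both, the objective is a sum of weights of the chosen objects. In our setting, known as positive-negative partial set cover \cite{Mie}, different variables share their costs.

We borrow several tools. The random embedding in Lemma~\ref{lem:short} follows Korhonen and Lokshtanov \cite{KL}. Lemma~\ref{lem:padded} is standard ball growing \cite{LR}. Lemma~\ref{lem:sep} adapts the argument of Alon, Seymour and Thomas \cite{AST} to the Euclidean norm bound that Gazit and Miller \cite{GM} proved for planar graphs. Lemma~\ref{lem:learn} combines the round-or-cut idea \cite{CFLP} with multiplicative weights \cite{AHK}. We prove all of these lemmas in the form needed here.

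\section{Representations and Complexity}\label{sec:repr}

\subsection{Links}

The quadratic substructures of a lifted tree are described by the following graphs.

\begin{defn}
The \emph{link} $\Gamma_S$ of a subtree $S$ has as vertices the edges of $T$ with exactly one end in $S$. Two of them are adjacent if both lie on $P_{uv}$ for some $uv\in F$. A lifted tree is \emph{$h$-free} if none of its links has a $K_h$ minor.
\end{defn}

\begin{lem}\label{lem:links}
A lifted tree is $h$-free if and only if the complete star with $h$ leaves is not a minor of it.
\end{lem}

\begin{proof}
Contracting all edges except those that leave $S$ gives a star whose pairs of leaves are the edges of $\Gamma_S$. On this star, (M1), (M2) and (M3) act on $\Gamma_S$ as edge deletion, vertex deletion and edge contraction. So a $K_h$ minor of a link yields the complete star.

Conversely, after any one operation, each link is a minor of a former link or has at most one vertex. The complete star has the link $K_h$ at its center.
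\end{proof}

\begin{rem}\label{rem:hierarchy}
Every lifted path is $3$-free. For a richer example, let the nodes of a rooted tree $T$ be connected regions of a planar graph, such that the children of a region are disjoint subsets of it. Let $F$ contain all pairs of regions that are nested or adjacent. At most one edge leaves a subtree $S$ upwards, and the others lead to disjoint connected regions. Hence $\Gamma_S$ is planar after deleting at most one vertex, and $(T,F)$ is $6$-free. Yet every path from the root to a leaf is a clique of $(V,F)$.
\end{rem}

\subsection{Incidence Graphs}

Consider a multilinear polynomial $\sum_{m\in M}c_m\prod_{x\in m}y_x$, where $M$ is a family of nonempty subsets of a set $X$ of variables. Repetitions are allowed. Its \emph{incidence graph} is the bipartite graph on $X\cup M$ that joins each monomial to its variables. Its disagreement $\dis(y)$ is its value at $y$ minus the sum of its negative coefficients. For \eqref{eq:tpp}, we have $X=E$, and the monomials are the paths $P_{uv}$.

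A \emph{support} on $U\subseteq X$ is a graph with vertex set $U$ in which every nonempty set $m\cap U$ is connected.

\begin{lem}\label{lem:support}
For an $h$-free lifted tree, every $U\subseteq E$ has a support without a $K_h$ minor.
\end{lem}

\begin{proof}
Let $\Sigma$ be the union of the links of the components of $T-U$. Consecutive edges of $U$ on a path $P_{uv}$ with $uv\in F$ are adjacent in one of these links. Thus $\Sigma$ is a support.

If two edges of $U$ do not leave a common component, then a third edge of $U$ lies between them and separates them in $\Sigma$. Hence every $2$-connected subgraph of $\Sigma$ lies in a single link. As $K_h$ is $2$-connected, it is not a minor of $\Sigma$.
\end{proof}

\begin{lem}\label{lem:induced}
If every $U\subseteq X$ has a support without a $K_h$ minor, then $K_h^{(4)}$ is not an induced minor of the incidence graph.
\end{lem}

\begin{proof}
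Suppose there is a model of this induced minor. Let $U$ be the set of variables in the model and $\Sigma$ any support on $U$. For a vertex $i$ of $K_h$, let $C_i$ be the union of its branch set and the adjacent branch sets. For an edge $ij$, let $C_{ij}$ be the union of its two middle branch sets. Each of these sets is connected and has at least two vertices. Therefore $A_i=U\cap N[C_i]$ and $A_{ij}=U\cap N[C_{ij}]$ are nonempty and connected in $\Sigma$.

The sets $A_i$ are pairwise disjoint. The set $A_{ij}$ meets $A_i$ and $A_j$ and no other $A_k$, and its remaining vertices lie in $C_{ij}$. Shortest $A_i$--$A_j$ paths inside the sets $A_{ij}$ thus complete a model of $K_h$ in $\Sigma$.
\end{proof}

\subsection{Complexity}

\begin{lem}\label{lem:hard}
On complete stars, minimizing disagreement and maximizing agreement are \textsc{apx}-hard.
\end{lem}

\begin{proof}
Take a cubic graph with $k$ vertices and vertex cover number $\tau\ge k/2$, and use its vertices as leaves. Give cost $-1$ to the edges of the star, cost $1$ to the edges of the graph, and cost $0$ to all other pairs. Cutting off a set $D$ of leaves has disagreement $|D|$ plus the number of edges not covered by $D$. Any solution thus yields a vertex cover of size at most its disagreement. So the minimum disagreement is $\tau$, and the maximum agreement is $5k/2-\tau\le4\tau$. Both claims follow because vertex cover is \textsc{apx}-hard on cubic graphs \cite{AK}.
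\end{proof}

The same construction applied to planar vertex cover \cite{GJS} shows that exact optimization is \textsc{np}-hard on $5$-free stars.

\section{Approximation Schemes}\label{sec:approx}

This section gives the steps of both algorithms. The longer proofs are collected in Appendix~\ref{sec:proofs}. Running times omit a factor polynomial in the encoding length of the costs.

\subsection{Minimum Disagreement}

Fix a polynomial whose incidence graph has $\nu\ge2$ vertices and no induced minor $K_h^{(1)}$. We first show that a few variables suffice to move most monomials far apart.

\begin{lem}\label{lem:short}
For every integer $\ell\ge2$, there is $s=O_h(\ell^2\log\nu)$ with the following property. Let $G$ be an induced subgraph of the incidence graph and $B$ a set of at least two monomials of $G$. Then $G$ has a set $Z$ of at most $s$ variables such that every subset of $B\setminus N(Z)$ with pairwise distances at most $\ell$ in $G-N[Z]$ has size at most $|B|/2$.
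\end{lem}

A partition of the vertices of a graph \emph{splits} a vertex if the ball of radius $2$ around it meets more than one part.

\begin{lem}\label{lem:padded}
Let $0<\gamma\le1$. For any graph with at most $\nu$ vertices, one can compute, in time polynomial in $\nu$ and $1/\gamma$, a list of partitions of its vertices with two properties. Vertices in the same part have distance at most $\ell=O(\gamma^{-1}\log\nu)$. Each vertex is split by at most a fraction $3\gamma$ of the list.
\end{lem}

We identify $y$ with the set $D$ of variables that are zero, and write $w_m=|c_m|$. A \emph{subproblem} $(R,B)$ consists of a set $R$ of monomials with negative coefficients and a set $B$ of monomials with positive coefficients. Its objective is
\[
\cost(R,B;D)=w(R\cap N(D))+w(B\setminus N(D)),
\]
with minimum $\opt(R,B)$. For the largest $R$ and $B$, this is the disagreement.

A \emph{division} of $(R,B)$ is a set $D_0\subseteq X$ together with a partition of $B\setminus N(D_0)$ into three possibly empty sets $B_1,B_2,B_3$ of size at most $|B|/2$. With $R'=R\setminus N(D_0)$, all sets $D_1,D_2,D_3\subseteq X$ satisfy
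\begin{align}
\cost(R,B;D_0\cup D_1\cup D_2\cup D_3)\le w(R\cap N(D_0))+\sum_{i=1}^3\cost(R',B_i;D_i). \label{eq:union}
\end{align}

\begin{lem}\label{lem:divide}
Let $0<\gamma\le1$, and take $\ell$ from Lemma~\ref{lem:padded} and $s$ from Lemma~\ref{lem:short}. If $|B|\ge2$, one can compute in time $\nu^{O(s/\gamma)}$ a list of divisions of $(R,B)$, one of which satisfies
\[
w(R\cap N(D_0))+\sum_{i=1}^3\opt(R',B_i)\le(1+7\gamma)\opt(R,B).
\]
\end{lem}

\begin{thm}\label{thm:dis}
Fix a graph $H$. For multilinear polynomials whose incidence graph has $\nu$ vertices and no induced minor $H$, the minimum disagreement can be approximated within a factor $1+\eps$ in time $\nu^{O_H(\eps^{-3}\log^7\nu)}$.
\end{thm}

\begin{proof}
For $h=\max\{3,|V(H)|\}$, the graph $H$ is an induced minor of $K_h^{(1)}$, so the lemmas apply. Put $\gamma=\eps/(14\lceil\log_2\nu\rceil)$. A subproblem with $|B|\le1$ has an optimal solution with at most one variable, which we find by enumeration. For any other subproblem, we solve the three subproblems of each listed division recursively and return the best union.

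The recursion has depth at most $\log_2\nu$. By \eqref{eq:union} and Lemma~\ref{lem:divide}, the approximation ratio is at most $(1+7\gamma)^{\log_2\nu}\le e^{\eps/2}\le1+\eps$. The time bound follows from $s/\gamma=O_H(\eps^{-3}\log^6\nu)$.
\end{proof}

In \emph{red-blue set cover} \cite{CDKM}, one chooses sets that cover all blue elements and minimizes the weight of the covered red elements. We regard the sets as variables, and each element as the monomial of the sets that contain it.

\begin{cor}
For fixed $h$, the following problems have quasi-polynomial time approximation schemes:
\begin{itemize}
\item[(i)] weighted red-blue set cover, if every subfamily of the sets has a support without a $K_h$ minor;
\item[(ii)] weighted multicut in trees, if the tree and its demand pairs form an $h$-free lifted tree.
\end{itemize}
\end{cor}

\begin{proof}
For (i), give each red element the negative of its weight, and each blue element a coefficient above twice the total red weight. Apply Lemma~\ref{lem:induced} and Theorem~\ref{thm:dis}. If a cover exists, the computed solution is one. For (ii), let the sets be the edges and the blue elements the demands. Give each edge a private red element that carries its weight, and use Lemma~\ref{lem:support}.
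\end{proof}

For any points in the plane and any family of connected non-piercing regions, such as pseudo-disks, there is a planar graph on the regions in which the regions containing each point are connected \cite{RR}. So (i) covers these families, and the algorithm needs no geometric representation.

\subsection{Maximum Agreement}

To reach polynomial time, we reduce to instances of logarithmic treewidth. In this subsection, $F$ may be any multiset of pairs, including loops $vv$. Links and $h$-freeness are defined as before. Contracting edges, deleting pairs and passing to a subtree with its internal pairs all preserve $h$-freeness.

\begin{lem}\label{lem:sep}
Let $\Gamma$ be a graph without a $K_h$ minor, with positive vertex weights $w$ of sum $W$. In polynomial time, one can find a vertex set $Y$ with $w(Y)\le3h^2\big(\sum_v w(v)^2\big)^{1/2}$ such that every component of $\Gamma-Y$ has weight at most $W/2$.
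\end{lem}

This suffices for shallow trees. The square root matters: it leads to a width that is linear in the logarithm of the total weight.

\begin{lem}\label{lem:shallow}
Let $(T,F)$ be rooted and $h$-free, with at most $d$ nodes on each path from the root. Let the pairs have weights $\omega_e\ge1$ of sum $\Omega\ge1$, and let $0<\eta<1$. In polynomial time, one can find $F_0\subseteq F$ with $\omega(F_0)\le\eta\Omega$ and a tree decomposition of the graph $(V,E\cup(F\setminus F_0))$ of width $O(h^4d^2\eta^{-3}\log2\Omega)$.
\end{lem}

For deep trees, we first treat the cluster of the root. Let $(T,F)$ be rooted and $h$-free, with nonzero integer gains $g_e$ for $e\in F$. Let $a(e)$ be the lowest common ancestor of the ends of $e$. For a rooted subtree $S$ with incidence vector $z^S$, and for $z\in\mathbb R^V$, put
\[
\gain(S)=\sum_{e\subseteq S}g_e,\qquad \mu(z)=\sum_{e\in F}|g_e|\,z_{a(e)}.
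\]
A \emph{forecast} is a positive rational vector $q\in\mathbb Q^V$ that equals $1$ at the root and does not increase along paths from the root. One may read $q_v$ as the probability that $v$ belongs to the cluster of the root. In the next two lemmas, $1/\eps$ is an integer, and \emph{efficiently} means in time $(n+\|g\|_1)^{O(h^4\eps^{-8})}$ times a polynomial in the input length.

\begin{lem}\label{lem:round}
Given a forecast $q$, one can efficiently compute a rooted subtree $S_q$ and a linear function $\varphi$ with integer coefficients of absolute sum at most $4\|g\|_1$, such that $\varphi(q)\le\eps\mu(q)$ and
\[
\gain(S)\le\gain(S_q)+\varphi(z^S)\qquad\text{for all rooted subtrees }S.
\]
\end{lem}

Thus $S_q$ is nearly as good as the subtrees that the forecast expects. Any much better subtree is separated from $q$ by the linear function $\varphi-\eps\mu$. This tells us how to correct the forecast.

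\begin{lem}\label{lem:learn}
One can efficiently compute a rooted subtree $S'$ such that $\gain(S')\ge\gain(S)-\eps\mu(z^S)$ for all rooted subtrees $S$.
\end{lem}

The error involves only the pairs whose lowest common ancestor lies in $S$. Hence the errors of different clusters are charged to different pairs, and dynamic programming over the clusters gives the following.

\begin{thm}\label{thm:agr}
For an $h$-free lifted tree with rational costs $c$, a solution of \eqref{eq:tpp} whose value exceeds the minimum by at most $\eps\|c\|_1$ can be computed in time $n^{O(h^4\eps^{-8})}$.
\end{thm}

\subsection{Complete Classification}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) is Lemma~\ref{lem:hard}. In case (b), the class misses the complete star with $h$ leaves for some $h\ge3$. By Lemma~\ref{lem:links}, all its members are $h$-free. The claim on disagreement follows from Lemmas~\ref{lem:support} and~\ref{lem:induced} and Theorem~\ref{thm:dis}. The agreements of $y=0$ and $y=1$ add up to $\|c\|_1$, so the maximum agreement is at least $\|c\|_1/2$. The claim on agreement thus follows from Theorem~\ref{thm:agr}, applied with $\eps/2$.
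\end{proof}

\section{Conclusion}

Unless $\textsc{p}=\textsc{np}$, a minor-closed class of lifted trees has a polynomial time approximation scheme for agreement exactly if it omits a complete star. The same condition gives a scheme for disagreement, but we have obtained this one only in quasi-polynomial time. We leave open whether polynomial time is possible there, and whether a similar classification holds for multicuts lifted from graphs other than trees.

\begin{thebibliography}{99}\small
\bibitem{AW} A.~Adamaszek and A.~Wiese. Approximation schemes for maximum weight independent set of rectangles. In \emph{FOCS}, 2013.
\bibitem{AK} P.~Alimonti and V.~Kann. Some APX-completeness results for cubic graphs. \emph{Theoretical Computer Science}, 237, 2000.
\bibitem{AST} N.~Alon, P.~Seymour and R.~Thomas. A separator theorem for nonplanar graphs. \emph{J.\ Amer.\ Math.\ Soc.}, 3, 1990.
\bibitem{ADIL} B.~Andres, S.~Di Gregorio, J.~Irmai and J.-H.~Lange. A polyhedral study of lifted multicuts. \emph{Discrete Optimization}, 47, 2023.
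\bibitem{AHK} S.~Arora, E.~Hazan and S.~Kale. The multiplicative weights update method: a meta-algorithm and applications. \emph{Theory of Computing}, 8, 2012.
\bibitem{Bak} B.~S.~Baker. Approximation algorithms for NP-complete problems on planar graphs. \emph{J.\ ACM}, 41, 1994.
\bibitem{BC} \'E.~Bonnet and Y.~Chang. QPTAS for Max Weight Independent Set in graphs with strongly edge-sublinear separators. arXiv:2610.16025, 2026.
\bibitem{CDD} F.~Capelli, A.~Del Pia and S.~Di Gregorio. A knowledge compilation take on binary polynomial optimization. Preprint, 2023.
\bibitem{CDKM} R.~D.~Carr, S.~Doddi, G.~Konjevod and M.~Marathe. On the red-blue set cover problem. In \emph{SODA}, 2000.
\bibitem{CFLP} R.~D.~Carr, L.~K.~Fleischer, V.~J.~Leung and C.~A.~Phillips. Strengthening integrality gaps for capacitated network design and covering problems. In \emph{SODA}, 2000.
\bibitem{DD} A.~Del Pia and S.~Di Gregorio. On the complexity of binary polynomial optimization over acyclic hypergraphs. \emph{Algorithmica}, 85, 2023.
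\bibitem{DK} A.~Del Pia and A.~Khajavirad. Beyond hypergraph acyclicity: limits of tractability for pseudo-Boolean optimization. arXiv:2410.23045, 2024.
\bibitem{DHK} E.~D.~Demaine, M.~Hajiaghayi and K.~Kawarabayashi. Algorithmic graph minor theory: decomposition, approximation, and coloring. In \emph{FOCS}, 2005.
\bibitem{GJS} M.~R.~Garey, D.~S.~Johnson and L.~Stockmeyer. Some simplified NP-complete graph problems. \emph{Theoretical Computer Science}, 1, 1976.
\bibitem{GVY} N.~Garg, V.~V.~Vazirani and M.~Yannakakis. Primal-dual approximation algorithms for integral flow and multicut in trees. \emph{Algorithmica}, 18, 1997.
\bibitem{GM} H.~Gazit and G.~L.~Miller. Planar separators and the Euclidean norm. In \emph{SIGAL}, 1990.
\bibitem{Ker} B.~W.~Kernighan. Optimal sequential partitions of graphs. \emph{J.\ ACM}, 18, 1971.
\bibitem{KMZ} P.~N.~Klein, C.~Mathieu and H.~Zhou. Correlation clustering and two-edge-connected augmentation for planar graphs. In \emph{STACS}, 2015.
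\bibitem{KL} T.~Korhonen and D.~Lokshtanov. Induced-minor-free graphs: separators, subexponential algorithms, and improved hardness results. In \emph{SODA}, 2024.
\bibitem{LA} J.-H.~Lange and B.~Andres. Decomposition of trees and paths via correlation. arXiv:1706.06822, 2017.
\bibitem{LR} T.~Leighton and S.~Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. \emph{J.\ ACM}, 46, 1999.
\bibitem{Mie} P.~Miettinen. On the positive-negative partial set cover problem. \emph{Information Processing Letters}, 108, 2008.
\bibitem{MRR} N.~H.~Mustafa, R.~Raman and S.~Ray. Quasi-polynomial time approximation scheme for weighted geometric set cover on pseudodisks and halfspaces. \emph{SIAM J.\ Computing}, 44, 2015.
\bibitem{RR} R.~Raman and S.~Ray. Constructing planar support for non-piercing regions. \emph{Discrete \& Computational Geometry}, 64, 2020.
\bibitem{RWZ} M.~Romero, M.~Wrochna and S.~\v{Z}ivn\'y. Treewidth-pliability and PTAS for Max-CSPs. In \emph{SODA}, 2021.
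\end{thebibliography}

\appendix
\section{Proofs for Section~\ref{sec:approx}}\label{sec:proofs}

\paragraph{Proof of Lemma~\ref{lem:short}.}
Let $J=K_h^{(3)}$, which is bipartite. Put
\[
b=|B|,\qquad \kappa=8^{-|V(J)|^2},\qquad \theta=\frac{\kappa}{2\ell\,|E(J)|^2},\qquad s=\Big\lceil\frac{(\ell+2)\ln\nu}{\theta}\Big\rceil.
\]
Call a path of $G$ \emph{short} if it has length at most $\ell$ and leads from one member of $B$ to another. There are fewer than $\nu^{\ell+2}$ short paths. We claim that, for some set $Z$ of at most $s$ variables, fewer than $b^2/8$ ordered pairs are joined by a short path that avoids $N[Z]$. This proves the lemma, because $k\ge2$ and $k(k-1)<b^2/8$ imply $k<b/2$. Suppose the claim is false.

\emph{Spreading the paths.} A \emph{routing} is a set of at least $b^2/8$ short paths, at most one for each ordered pair. Let $\pi$ be a probability distribution on the variables of $G$, and let $Z$ consist of $s$ independent samples. A path $P$ with $\pi(N[P])>\theta$ avoids $N[Z]$ with probability at most $(1-\theta)^s\le\nu^{-\ell-2}$. So, for some outcome, $N[Z]$ meets all such short paths. By our supposition, there is then a routing in which every path satisfies $\pi(N[P])\le\theta$.

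For a routing and a variable $x$, consider the payoff $b^{-2}$ times the number of paths $P$ in the routing with $x\in N[P]$. By the minimax theorem, there is a random routing whose expected payoff is at most $\theta$ for every $x$. It assigns to each $(u,v)\in B^2$ a random outcome, which is either a path or a failure. Let $f(u,v)$ be the probability of a path. For a uniformly random pair, we have $\mathbb E f\ge1/8$. Moreover, for every variable $x$, the probability of obtaining a path $P$ with $x\in N[P]$ is at most $\theta$.

\emph{Embedding $J$.} Map the vertices of $J$ to $B$ independently and uniformly. Orient the edges of $J$ from one side of the bipartition to the other, and draw an independent outcome for each edge. Let the sides have sizes $j_1$ and $j_2$. As $f\le1$, the probability that no edge fails is at least the corresponding probability for $K_{j_1,j_2}$. By two applications of Jensen's inequality, this is at least $(\mathbb E f)^{j_1j_2}\ge\kappa$.

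Two edges of $J$ without a common end have independent outcomes. If their paths touch, then a variable of one lies in the closed neighborhood of the other, since every edge of $G$ has a variable as an end. A short path has at most $\ell/2$ variables, so this has probability at most $\ell\theta$. As $|E(J)|^2\ell\theta<\kappa$, there is a choice of paths for all edges of $J$ such that the paths of edges without a common end do not touch.

For a vertex $i$ of $K_h$, let $C_i$ be the union of the paths of the edges of $J$ at $i$. For an edge $ij$ of $K_h$, let $C_{ij}$ be the union of the paths of its two middle edges. All these sets are connected. The set $C_{ij}$ meets $C_i$ and $C_j$, and no other two of the sets touch. Replace $C_{ij}$ by a shortest path in it from $N[C_i]$ to $N[C_j]$. This path is disjoint from $C_i\cup C_j$ and adjacent to both sets. We obtain $K_h^{(1)}$ as an induced minor, a contradiction. \qed

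\paragraph{Proof of Lemma~\ref{lem:padded}.}
We run $k=\lceil\gamma^{-1}\log_2\nu\rceil$ rounds and maintain vertex weights $p$, initially all $1$. Each round builds one partition, as follows. While there are unassigned vertices, choose one, and let $A_t$ be the set of unassigned vertices within distance $t$ of it in the whole graph. Take the least $i\ge0$ with $p(A_{4i+4})\le(1+\gamma)p(A_{4i})$. Make $A_{4i+2}$ a part, and mark the vertices of $A_{4i+4}\setminus A_{4i}$. At the end of the round, double the weight of every marked vertex and erase the marks.

The sets $A_{4i}$ of one round are disjoint, so the total weight grows by a factor of at most $1+\gamma$ per round. It never exceeds $\nu(1+\gamma)^k\le3\nu^3$. Hence $i\le\log_{1+\gamma}(3\nu^3)$, which bounds the distances. Also, each vertex is marked in at most $\log_2\nu+k\log_2(1+\gamma)\le3\gamma k$ rounds.

Finally, let $v$ be unmarked in some round, and consider the first part that meets the ball of radius $2$ around $v$. At that time the whole ball is unassigned, and $v\in A_{4i+4}$. So $v\in A_{4i}$, and the ball lies in this part. \qed

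\paragraph{Proof of Lemma~\ref{lem:divide}.}
Let $D^*$ be optimal for $(R,B)$, with cost $W$. Starting from $Y=\emptyset$, add variables $x\in D^*$ to $Y$ as long as one of them has \emph{price}
\[
w\big((R\cap N(x))\setminus N(Y)\big)>\gamma W/s.
\]
Since $w(R\cap N(D^*))\le W$, this stops with $|Y|\le s/\gamma$. Let $\tau\le\gamma W/s$ be the largest final price in $D^*$, with $\tau=0$ if $D^*$ is empty. Let $G$ be the graph induced by $R$, $B$ and all variables of price at most $\tau$. It contains $D^*$. Take $Z$ from Lemma~\ref{lem:short} and put $D_0=Y\cup Z$. Then
\begin{align}
w(R\cap N(D_0))\le w(R\cap N(Y))+\gamma W. \label{eq:buy}
\end{align}

Apply Lemma~\ref{lem:padded} to $G-N[Z]$. For one of the listed partitions, the split members of $R'\cap N(D^*)$ have weight at most $3\gamma W$. The parts of this partition divide $B\setminus N(D_0)$ into groups of size at most $|B|/2$. Merging the two smallest groups while there are at least four preserves this bound. This gives $B_1,B_2,B_3$.

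Put $D_i=D^*\cap N(B_i)$. These variables, and all of $R'$, lie in $G-N[Z]$. So a member of $R'$ that is adjacent to two of the sets $D_i$ is split. Moreover, $B_i\setminus N(D_i)=B_i\setminus N(D^*)$. Therefore
\[
\sum_{i=1}^3\cost(R',B_i;D_i)\le w(R'\cap N(D^*))+6\gamma W+w(B\setminus N(D^*)).
\]
The sets $R\cap N(Y)$ and $R'\cap N(D^*)$ are disjoint subsets of $R\cap N(D^*)$. Adding \eqref{eq:buy} thus gives the bound $(1+7\gamma)W$.

The algorithm tries all sets $Y$ and $Z$ of the stated sizes, all of the at most $\nu+1$ values of $\tau$, and all listed partitions. It keeps the choices that give a division. \qed

\paragraph{Proof of Lemma~\ref{lem:sep}.}
Put $\rho=(\sum_vw(v)^2)^{1/2}$, so that $w(v)\le\rho$ for all $v$. Call a connected set \emph{heavy} if its weight exceeds $W/2$. We may assume that $\Gamma$ has a heavy component. We maintain a heavy set $K$, initially this component, and a set $Y_0$, initially empty. We also maintain disjoint, connected, pairwise adjacent sets $C_1,\dots,C_k$ outside $K$, initially none. Necessarily $k<h$. The invariant is
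\[
N(K)\subseteq Y_0\cup C_1\cup\dots\cup C_k,\qquad w(N(K)\cap C_i)\le2h\rho\quad\text{for all }i.
\]
In each step, we first drop every $C_i$ that has no neighbor in $K$. For $v\in K$, let $d_i(v)$ be the least weight of a path in $K$ from a neighbor of $C_i$ to $v$, counting both ends. We choose a set $Y'\subseteq K$ as described below. If $K-Y'$ has no heavy component, we stop. Otherwise, its heavy component $K'$ replaces $K$.

\emph{Case 1: some $v\in K$ has $d_i(v)\le2\rho$ for all $i$.} Let $Y'$ consist of $v$ and the corresponding paths. Then $w(Y')\le2h\rho$, and we add $Y'$ as a new set $C_{k+1}$.

\emph{Case 2: there is no such vertex.} Then, for some $i$, the vertices with $d_i(v)>2\rho$ have weight more than $W/(2h)$. For $t$ uniform in $(0,\rho]$, the set
\[
Y'=\{v\in K: d_i(v)-w(v)<t\le d_i(v)\}
\]
has expected weight at most $\sum_v w(v)^2/\rho=\rho$. Fix $t$ with $w(Y')\le\rho$. Call $v$ \emph{near} if $d_i(v)<t$, and \emph{far} if $d_i(v)-w(v)\ge t$. No far vertex is adjacent to a near vertex or to $C_i$, and all vertices with $d_i(v)>2\rho$ are far. If $K'$ is far, we add $Y'$ and the near vertices to $C_i$. The new $C_i$ is connected and meets $N(K')$ only in $Y'$. If $K'$ is near, we add $Y'$ to $Y_0$. This happens fewer than $h$ times, because each time $K$ loses weight more than $W/(2h)$.

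Every step preserves the invariant and shrinks $K$. When we stop, $Y=N(K)\cup Y'$ leaves no heavy component, and $w(Y)\le h\rho+(h-1)2h\rho+2h\rho\le3h^2\rho$. \qed

\paragraph{Proof of Lemma~\ref{lem:shallow}.}
Let $w(v)$ be the sum over all pairs $e$ of $\omega_e$ times the number of ends of $e$ in $T_v$, where a loop has two ends. These weights stay fixed. The root has weight $2\Omega$, and $\sum_vw(v)\le2d\Omega$. A set $T_v$ that contains no end of a retained pair is a pendant tree, which can be added to a tree decomposition with bags of size two. In particular, we may ignore nodes of weight zero. Put
\[
k=\lfloor\log_22\Omega\rfloor+1,\qquad \delta=\frac{\eta^2}{288h^4dk},\qquad \Lambda=\frac{4d}{\delta\eta}.
\]

\emph{The recursion.} A \emph{piece} is a nonempty set $A$ of nodes, none of which is an ancestor of another. A node is \emph{below} $A$ if it lies in $T_v$ for some $v\in A$. The first piece consists of the root. To process $A$, let $H_A$ be the set of nodes below $A$ of weight more than $\delta w(A)$. Let $A'$ be the set of topmost remaining nodes below $A$. Join $u,v\in A'$ if some pair has one end in $T_u$ and the other in $T_v$. The resulting graph is a subgraph of a link. We apply Lemma~\ref{lem:sep} to it and discard all pairs with an end below the separator. The remaining components are the children of $A$.

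A child has at most half the weight of its parent, and the weights of all children sum to at most that of the parent. So there are at most $k$ generations, and $\sum_Aw(A)\le2k\Omega$.

\emph{The separators.} For a fixed node $v$, the pieces $A$ with $v\in A'$ form a chain and have weight at least $w(v)/\delta$. Hence the sum of $1/w(A)$ over them is at most $2\delta/w(v)$. By the Cauchy--Schwarz inequality, the discarded weight is at most
\[
3h^2\sum_A\Big(\sum_{v\in A'}w(v)^2\Big)^{1/2}
\le3h^2\Big(\sum_Aw(A)\Big)^{1/2}\Big(\sum_A\sum_{v\in A'}\frac{w(v)^2}{w(A)}\Big)^{1/2}
\le3h^2\sqrt{2k\Omega\cdot4\delta d\Omega}=\frac{\eta\Omega}2.
\]

\emph{The bags.} The sets $H_A$ are disjoint, so
\[
\sum_A|H_A|\,w(A)\le\sum_v\frac{w(v)}{\delta}\le\frac{2d\Omega}{\delta}.
\]
Let the \emph{bag} of a piece be the union of the sets $H_A$ over this piece and its ancestors. Consider the topmost pieces whose bag has more than $\Lambda$ nodes. The sum over them of weight times bag size is at most $\sum_A|H_A|\,w(A)$. So their total weight is at most $2d\Omega/(\delta\Lambda)=\eta\Omega/2$. We discard all pairs with an end below these pieces, and delete these pieces and their descendants.

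Every node outside the remaining sets $H_A$ lies in a pendant tree without retained pairs. Suppose an edge of $T$ or a retained pair joins nodes of $H_{A_1}$ and $H_{A_2}$. Then the two pieces are equal or one is an ancestor of the other, since no edge or pair joins nodes below different children of a piece. Hence the remaining bags, together with the bags of the pendant trees, form a tree decomposition of width at most $\Lambda$. \qed

\paragraph{Proof of Lemma~\ref{lem:round}.}
Put $\eta=\eps/12$ and $d=\eta^{-2}$.

\emph{Levels.} Let $\lev(v)$ be the integer $j\ge0$ with $(1-\eta)^{j+1}<q_v\le(1-\eta)^j$. Let $\hat v$ be the highest node of that level on the path from the root to $v$. Contracting all edges within a level gives a rooted tree $\hat T$ on the nodes $\hat v$. With the pairs $\hat u\hat v$ for $uv\in F$, it is $h$-free. If $u$ is an end of $e$ and $a=a(e)$, then
\begin{align}
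q_{\hat u}\le2(1-\eta)^{\lev(u)-\lev(a)}q_a\le2q_a,\qquad q_{\hat u}-q_u\le\eta q_{\hat u}\le2\eta q_a. \label{eq:levels}
\end{align}
Write each pair as $e=uv$ with $\lev(u)\ge\lev(v)$, and put $\omega_e=|g_e|q_{\hat u}$. Then $\omega(F)\le2\mu(q)$.

\emph{Layers.} For a shift $\sigma\in\{0,\dots,d-1\}$, let the layer of a node $v$ be $\lfloor(\lev(v)+\sigma)/d\rfloor$. Call $e=uv$ \emph{long} if $u$ and $a(e)$ lie in different layers. For uniform $\sigma$, the distance from $\lev(a(e))$ to the first level of the next layer is uniform in $\{1,\dots,d\}$. By \eqref{eq:levels}, the long pairs have expected $\omega$-weight at most
\[
\frac2d\sum_{j\ge1}(1-\eta)^j\,\mu(q)\le2\eta\mu(q).
\]
Fix a shift that achieves this bound.

A \emph{block} is a component of the restriction of $\hat T$ to one layer. It has at most $d$ nodes on each path from its root, and each pair that is not long lies within a block. Apply Lemma~\ref{lem:shallow} to each block that contains a pair, after scaling its least weight $\omega_e$ to $1$. The total weight in the block is then at most $\|g\|_1(1-\eta)^{-d}\le\|g\|_1e^{2/\eta}$. Let $F_0$ consist of the long pairs and the pairs discarded in the blocks. In the original scale,
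\begin{align}
\omega(F_0)\le2\eta\mu(q)+\eta\,\omega(F)\le4\eta\mu(q). \label{eq:dropped}
\end{align}
In the graph formed by $\hat T$ and the retained pairs, all edges between blocks are bridges. So we have a tree decomposition of this graph of width $O(h^4\eps^{-7}(\log2\|g\|_1+\eps^{-1}))$.

\emph{The solution and the inequality.} Define
\begin{align*}
\hat g(z)&=\sum_{e=uv\notin F_0}g_e\,z_{\hat u}z_{\hat v}-\sum_{e=uv\in F_0}|g_e|\,z_{\hat u},\\
\varphi(z)&=\sum_{e=uv\notin F_0}|g_e|\,(z_{\hat u}-z_u+z_{\hat v}-z_v)+2\sum_{e=uv\in F_0}|g_e|\,z_{\hat u}.
\end{align*}
By dynamic programming on the tree decomposition, we maximize $\hat g$ over the rooted subtrees of $\hat T$ within the claimed time. Let $S_q$ consist of the nodes $v$ for which $\hat v$ lies in the maximizer. Its incidence vector satisfies $z_v=z_{\hat v}$ for all $v$, so $\gain(S_q)\ge\hat g(z^{S_q})$.

Let $S$ be any rooted subtree of $T$ and $z=z^S$. The nodes $\hat v$ in $S$ form a rooted subtree of $\hat T$, so $\hat g(z)\le\hat g(z^{S_q})$. Since $z_v\le z_{\hat v}$ for all $v$, we have
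\[
0\le z_{\hat u}z_{\hat v}-z_uz_v\le z_{\hat u}-z_u+z_{\hat v}-z_v
\qquad\text{and}\qquad g_ez_uz_v\le|g_e|z_{\hat u}.
\]
Thus $\gain(S)\le\hat g(z)+\varphi(z)\le\gain(S_q)+\varphi(z)$. Finally, \eqref{eq:levels} and \eqref{eq:dropped} give $\varphi(q)\le4\eta\mu(q)+8\eta\mu(q)=\eps\mu(q)$. \qed

\paragraph{Proof of Lemma~\ref{lem:learn}.}
We may assume that $F$ is nonempty. Put $C=5\|g\|_1/\eps$, $\lambda=1+1/(2C^2)$ and $\beta=\ln\lambda$. Then $1/(4C^2)\le\beta\le1/(2C^2)$. Give every rooted subtree the weight $1$, and run $k=8nC^2$ rounds.

In round $t$, let $q$ be the weighted average of the vectors $z^S$. It is a forecast. Lemma~\ref{lem:round} yields a subtree $S_t$ and a function $\varphi_t$. Put $\psi_t=\varphi_t/\eps-\mu$, and multiply the weight of every $S$ by $\lambda^{\psi_t(z^S)}$. At the end, return the best of the subtrees $S_t$.

The function $\psi_t$ has integer coefficients of absolute sum at most $C$. So the weight of $S$ always has the form $\prod_{v\in S}\lambda^{j_v}$ with integers $|j_v|\le kC$. The forecast can therefore be computed exactly, with numbers of polynomial length, from
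\[
Q_v=\lambda^{j_v}\prod_{u\text{ child of }v}(1+Q_u),\qquad q_u=q_v\,\frac{Q_u}{1+Q_u}\quad\text{for each child }u\text{ of }v.
\]

In round $t$, the weighted average of $\psi_t(z^S)$ is $\psi_t(q)\le0$. As $e^x\le1+x+x^2$ for $|x|\le1$, the total weight grows by a factor of at most $1+\beta^2C^2\le e^{\beta/2}$. The final total is at most $2^ne^{\beta k/2}<e^{\beta k}$. Hence no subtree $S$ has $\psi_t(z^S)\ge1$ in all rounds. By integrality, each $S$ has a round with $\psi_t(z^S)\le0$. For that round,
\[
\gain(S)\le\gain(S_t)+\varphi_t(z^S)\le\gain(S_t)+\eps\mu(z^S). \tag*{\qed}
\]

\paragraph{Proof of Theorem~\ref{thm:agr}.}
It suffices to achieve the error $4\eps\|c\|_1$ when $1/\eps$ is an integer and $c\ne0$. Let $\xi=\eps\|c\|_1/|F|$, and let $g_e$ be $-c_e/\xi$ rounded towards zero. Then $\xi\|g\|_1\le\|c\|_1$, so $\|g\|_1\le n^2/\eps$. The rounding changes the value of each solution by at most $\eps\|c\|_1$. We drop the pairs with $g_e=0$. It remains to maximize the total gain of the pairs inside clusters, up to an error of $2\eps\|g\|_1$.

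Root $T$ arbitrarily. Put $w_v=\sum_{a(e)=v}|g_e|$, and let $\opt(v)$ be the maximum gain of a decomposition of $T_v$. From the leaves upwards, we compute an integer $\val(v)$ and a decomposition of $T_v$ with gain at least $\val(v)$. Writing $b_v$ for the sum of $\val$ over the children of $v$, we maintain
\begin{align}
\val(v)\ge\opt(v)-2\eps\,w(T_v),\qquad 0\le\val(v)-b_v\le w_v. \label{eq:inv}
\end{align}

Suppose all proper descendants of $r$ have been treated. For a rooted subtree $S$ of $T_r$, let $\partial S$ be the set of nodes outside $S$ whose parent is in $S$. The cluster $S$ and the stored decompositions at $\partial S$ together have gain at least
\[
\Phi(S)=\sum_{e\subseteq S}g_e+\sum_{u\in\partial S}\val(u)
=b_r+\sum_{e\subseteq S}g_e-\sum_{v\in S\setminus\{r\}}(\val(v)-b_v).
\]
The second form follows by telescoping. Represent each nonzero term $b_v-\val(v)$ as the gain of a loop at $v$. By \eqref{eq:inv}, the resulting instance on $T_r$ has total absolute gain at most $2\|g\|_1$ and satisfies $\mu(z^S)\le2w(S)$. Apply Lemma~\ref{lem:learn} to it, and let $S'$ be the better of the output and $\{r\}$. Store the corresponding decomposition and set
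\[
\val(r)=\min\{\Phi(S'),\,b_r+w_r\}.
\]
Since $\Phi(\{r\})=b_r$, the second part of \eqref{eq:inv} holds.

For the first part, let $S^*$ be the cluster of $r$ in an optimal decomposition of $T_r$. The set $S^*$ and the sets $T_u$ with $u\in\partial S^*$ partition $T_r$. Hence
\[
\Phi(S')\ge\Phi(S^*)-2\eps\,w(S^*)\ge\opt(r)-2\eps\,w(T_r).
\]
Moreover, $\opt(r)$ is at most $w_r$ plus the sum of $\opt$ over the children of $r$. So also $b_r+w_r\ge\opt(r)-2\eps\,w(T_r)$, and \eqref{eq:inv} holds at $r$.

At the root of $T$, the error is at most $2\eps\,w(V)=2\eps\|g\|_1$. Lemma~\ref{lem:learn} is applied $n$ times, which gives the stated running time. \qed

\end{document}
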